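\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\title{Estimation of the Hurst exponent through the bid-ask bounce:\\
optimal rates under serially dependent trades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transaction log-prices are modelled as a fractional Brownian motion plus an independent bid-ask bounce of bounded but unknown size. We determine, up to logarithmic factors, the minimax rates for estimating the Hurst exponent $H$ and the volatility from $n$ returns at a fixed sampling step, when $H\in[H_0,H_1]\subset[1/2,3/4)$. If the trade signs form a Markov chain and $H_0=1/2$, the rates are $n^{-3/7}$ for $H$ and $n^{-5/14}$ for the volatility, although the model has only four parameters. If the trade signs are arbitrary, both rates are $n^{-5/14}$ for $H_0=1/2$ and $n^{-(4H_0+1)/(8H_0+4)}$ for $H_0>1/2$. The optimal exponent therefore jumps at the Brownian case.
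\end{abstract}

\section{Introduction}

Serial dependence in observed returns has two possible sources. The mid price may be predictable, or the transactions may bounce between the bid and the ask, as in Roll's model~\cite{Roll}. Only the first source says something about market efficiency. Separating the two is easy when trade signs are independent, but order flow is known to be persistent~\cite{LF}.

Brouty, Garcin, and Roccaro~\cite{BGR} study a model containing both sources: the mid price is a fractional Brownian motion (fBm) and the trades are exponentially autocorrelated. Besides their spread estimators, they give an estimator of the Hurst exponent for independent trades. When both kinds of dependence are present, they fit the four parameters by least squares, without an asymptotic theory. In their application, they note the difficulty of attributing serial dependence to prices or to trades. We ask how accurately any method can make this attribution.

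The closest optimality results concern other kinds of noise. In an infill framework, Gloter and Hoffmann~\cite{GH} obtain the rate $n^{-1/(4H+2)}$ for $H>1/2$. Szymanski~\cite{Szy} covers all $H$ and shrinking independent Gaussian noise. Chong, Delerue, and Mies~\cite{CDM} treat a semimartingale plus a fractional process. For volatility, dependent noise is handled in~\cite{LLV,DX} under decay conditions on the dependence. Chen, Linton, and Yi~\cite{CLY} identify the spread in Roll models with dependent trades. The mechanism closest to ours is that of Jacod and Rei\ss~\cite{JR}, where small jumps imitate Brownian variance. Our jumps have a single size and must alternate in sign, which changes both the imitation and its detection. We know of no earlier minimax rate for the Hurst exponent or the volatility under a two-valued noise of unknown size and unrestricted persistence.

We prove that the optimal rate is $n^{-\alpha}$, up to logarithms, with $\alpha$ given in Table~\ref{tab}. The first line lies inside the model of~\cite[Section 2.2.4]{BGR}, so no improvement of their fit can be uniformly $\sqrt n$-consistent for $H$ or $\sigma$. The last two lines show that their assumption on the law of the trades can be removed entirely, and at what cost. As $H_0\downarrow1/2$, the last exponent tends to $3/8$, which exceeds $5/14$. These rates are uniform over the spread and the order flow, so they do not conflict with central limit theorems at fixed parameters.

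\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Trade signs & $H_0$ & Hurst exponent & Volatility\\
\hline
Markov & $=1/2$ & $3/7$ & $5/14$\\
Markov & $>1/2$ & $1/2$ & $1/2$\\
Arbitrary & $=1/2$ & $5/14$ & $5/14$\\
Arbitrary & $>1/2$ & $(4H_0+1)/(8H_0+4)$ & $(4H_0+1)/(8H_0+4)$\\
\hline
\end{tabular}
\caption{Optimal exponents for $H\in[H_0,H_1]\subset[1/2,3/4)$, a bounded unknown spread, and trades independent of the mid price.}
\label{tab}
\end{table}

The proofs borrow three ideas. Recovering the common variance of a Gaussian mixture from a polynomial vanishing on its atoms goes back to Lindsay~\cite{Lindsay}; see also Wu and Yang~\cite{WY}. Bounding distances between Gaussian mixtures by moment differences is standard~\cite{WY,BNR}. To apply it to a time series, we use a recursion of the kind introduced by Heinrich~\cite{Heinrich} for $m$-dependent sums.

Section~\ref{sec:main} presents the models, the estimator, the least favourable markets, and the theorems. Section~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

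\section{Market models and optimal rates}\label{sec:main}

\subsection{Statement of the problem}

We take the sampling step as the unit of time. The observed log-price is
\begin{equation}\label{eq:model}
p_t=p_0^\star+\sigma B^H_t+\frac S2\,\varepsilon_t,
\end{equation}
where $B^H$ is a standard fBm, $S$ is the spread, and $\varepsilon_t\in\{-1,1\}$ is the trade sign. The level $p_0^\star$ is unknown and the data are the returns $p_t-p_{t-1}$, $1\le t\le n$. We write $\theta=(\sigma,H,S,\pi)$, where $\pi$ is the law of $\varepsilon$. The constants $1/2\le H_0<H_1<3/4$ and $\bar S>0$ are fixed.

\begin{assum}\label{as:A}
The processes $B^H$ and $\varepsilon$ are independent, $\sigma\in[1/2,2]$, $H\in[H_0,H_1]$, and $S\in[0,\bar S]$.
\end{assum}

We call this class $\Theta_A$. Its trades may be unbalanced, non-stationary, or deterministic. The subclass $\Theta_M$ satisfies one more condition.

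\begin{assum}\label{as:M}
The process $\varepsilon$ is a stationary symmetric Markov chain, with $\E[\varepsilon_0\varepsilon_j]=\rho^{|j|}$ for some unknown $\rho\in[0,1]$.
\end{assum}

This is the chain produced by the decomposition in~\cite[Lemma 1]{BGR}.

Let $\psi$ be $H$ or $\sigma$. We say that $\alpha$ is the \emph{optimal exponent} for $\psi$ over a class $\Theta$ if, for some $C>0$,
\begin{align*}
\lim_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_{\theta\in\Theta}\ \proba_\theta\big(|\widehat\psi-\psi|\ge n^{-\alpha}(\log n)^{C}\big)&=0,\\
\liminf_{n\to\infty}\ \inf_{\widehat\psi}\ \sup_{\theta\in\Theta}\ \proba_\theta\big(|\widehat\psi-\psi|\ge n^{-\alpha}(\log n)^{-C}\big)&\ge 1/2,
\end{align*}
where the infimum is over all estimators.

Throughout, $n$ is large. The symbols $\lesssim$, $\asymp$, and $O$ hide constants independent of $n$ and $\theta$, and $\Ot$ also hides a power of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$. Primes refer to a second parameter $\theta'$.

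\subsection{A moment-based estimator}\label{sec:est}

Set $e_n=n^{-1/2}\log n$ and
$$L_n=\begin{cases}\lceil n^{2/7}\rceil&\text{if }H_0=1/2,\\ \lceil n^{1/(4H_0+2)}\rceil&\text{if }H_0>1/2,\end{cases}\qquad r_n=\sqrt{L_n/n}.$$
Thus $r_n\asymp n^{-5/14}$ in the first case and $r_n\asymp n^{-(4H_0+1)/(8H_0+4)}$ in the second. For a stationary $\pi$, define the moments of lag $\ell$:
$$V_k(\ell)=\E(p_\ell-p_0)^k,\qquad W(\ell)=\E(p_{2\ell}-2p_\ell+p_0)^4.$$
In particular,
\begin{equation}\label{eq:V2}
V_2(\ell)=U(\ell)+w(\ell),\qquad U(\ell)=\sigma^2\ell^{2H},\qquad w(\ell)=S^2\,\proba(\varepsilon_0\ne\varepsilon_\ell).
\end{equation}
Let $\mathcal T$ consist of $V_2(L_n)$, $V_2(2L_n)$, and the moments $V_2,V_4,V_6,W$ at all lags $\ell\le\ell^\star$. Here $\ell^\star$ is a large enough constant depending only on $H_0$. For $T\in\mathcal T$, let $\widehat T$ be the empirical average over all overlapping windows.

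A parameter $\theta$ with stationary $\pi$ is \emph{compatible} with the data if
$$|\widehat T/T(\theta)-1|<e_n\sqrt\ell\qquad\text{for each }T\in\mathcal T,\text{ where $\ell$ is the lag of }T.$$
Our estimator $(\widehat\sigma,\widehat H)$ is read off any compatible member of the class, and is arbitrary if there is none. For measurability, take the first compatible member of a countable family whose vectors $(T(\theta))_{T\in\mathcal T}$ are dense among those of the class.

\begin{pro}\label{pro:conc}
Uniformly over $\theta\in\Theta_A$, with probability $1-O((\log n)^{-2})$ there is a stationary law $\pi^\circ$ such that $(\sigma,H,S,\pi^\circ)$ is compatible. If $\theta\in\Theta_M$, one can take $\pi^\circ=\pi$.
\end{pro}

Appendix~\ref{app:conc} contains the proof.

\subsection{Indistinguishable markets}\label{sec:pairs}

Given $a>0$ and $\nu:\{1,\dots,L\}\to[0,\infty)$, extended by zero, we build a \emph{reversal process} from independent Poisson variables. At each date $t\in\mathbb Z$, place a Poisson number of single flips, with mean $a$. For each $t$ and $j\ge1$, place a Poisson number of double flips, with mean $\nu(j)$; each of these puts one flip at $t$ and one at $t+j$. Take $\varepsilon_0$ uniform and independent of the flips. Let $\varepsilon_t=-\varepsilon_{t-1}$ exactly when the number of flips at $t$ is odd. This process is stationary and symmetric, and it satisfies Assumption~\ref{as:M} when $\nu=0$. The mean number of flips per date is $\mu=a+2\sum_j\nu(j)$.

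For a constant $A>0$, put
$$L=\lceil L_n(\log n)^A\rceil,\qquad S=\begin{cases}L^{-1/8}&\text{if }H_0=1/2,\\ L^{-1/4}&\text{if }H_0>1/2,\end{cases}\qquad\delta=S^2L^{-2H_0}.$$
Then $\delta$ equals $r_n$ up to logarithms, and $n\delta^2/L\le(\log n)^{-3A}$. Let $\gamma_H$ be the autocovariance of the increments of $B^H$, and let
$$b(j)=\sigma'^2\gamma_{H'}(j)-\sigma^2\gamma_H(j).$$
We use three pairs $(\theta,\theta')$, in which $1\le j\le L$.

\begin{itemize}
\item[(I)] For $H_0=1/2$: take $H=1/2$, $H'=1/2+\delta$, $S'=S/2$, and
$$a=\frac1L,\quad \nu(j)=\frac{\gamma_{H'}(j)}{3S^2},\quad (a',\nu')=16(a,\nu),\quad\sigma^2=1+3S^2\mu,\quad\sigma'=1.$$
\item[(II)] For $H_0>1/2$: take $H=H_0$, $H'=H_0+\delta$, $S'=S$, $\sigma=1$, $\sigma'^2=1+\delta$, and
$$a'=\frac1L,\quad\nu'(j)=\frac{b(j)}{S^2},\quad a=\mu'+\frac{\delta}{S^2},\quad\nu=0.$$
\item[(III)] For $H_0=1/2$ and $h\in\{0,L^{-1/4}\}$: take $\nu=\nu'=0$, $a=1/L$, $a'=16/L$, $S'=S/2$, and
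$$\sigma^2=1+3\delta,\quad\sigma'=1,\quad H=\frac12+\frac h{1+3\delta},\quad H'=\frac12+h.$$
\end{itemize}

\begin{pro}\label{pro:pairs}
If $A$ is large enough, then for each of these pairs the total variation distance between the two laws of the $n$ returns tends to zero.
\end{pro}

The proof is in Appendix~\ref{app:pairs}. The idea is simplest for pair (III) with $h=0$. Reversals at rate $1/L$ add about $\delta=S^2/L$ to the variance per step. This contribution saturates at lag $L$, which goes unnoticed if $n\delta^2/L$ is small. Halving $S$ and multiplying the rate by $16$ changes the added variance but preserves the leading fourth cumulant. The sixth cumulant changes by about $S^4\delta$, which goes unnoticed if $nS^8\delta^2$ is small. Balancing the two conditions gives $\delta\approx n^{-5/14}$.

\subsection{Rates for various dependence assumptions}

Call $\theta,\theta'\in\Theta_A$ \emph{close} if their trades are stationary and $|T(\theta')/T(\theta)-1|\le3e_n\sqrt\ell$ for every $T\in\mathcal T$ of lag $\ell$. Any two compatible parameters are close. We write $\Delta=|\sigma-\sigma'|+|H-H'|$.

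\subsubsection{Market model with arbitrary trades}

\begin{pro}\label{pro:A}
If $\theta$ and $\theta'$ are close, then $\Delta\lesssim r_n(\log n)^2$.
\end{pro}

\begin{thm}\label{thm:A}
Under Assumption~\ref{as:A}, the optimal exponent over $\Theta_A$, both for $H$ and for $\sigma$, is
$$\frac5{14}\quad\text{if }H_0=\frac12,\qquad\qquad\frac{4H_0+1}{8H_0+4}\quad\text{if }H_0>\frac12.$$
The estimator of Section~\ref{sec:est} attains it. The lower bounds remain valid for stationary symmetric trades.
\end{thm}

Both results are proved in Appendix~\ref{app:A}. Since pair (I) has $H=1/2$ exactly, $n^{-5/14}$ is also, up to logarithms, the smallest excess of $H$ over $1/2$ that a test can detect uniformly over $\Theta_A$.

The jump at $1/2$ comes from a sign constraint. Consecutive increments of the bounce never have a positive product, whereas increments of a persistent fBm are positively correlated. For $H_0>1/2$, this prevents the fourth-order cancellation used in pair (I).

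If $S$ is known to exceed a positive constant, inequality~\eqref{eq:lindsay} below gives the error $O(e_n)$ instead. The loss thus comes from small spreads. For $H_0=1/2$, however, the least favourable spread decreases very slowly: it is about $n^{-1/28}$ times the one-step volatility.

\subsubsection{Market model with Markovian trades}

\begin{pro}\label{pro:M}
If $\theta,\theta'\in\Theta_M$ are close, then $|H-H'|^2\lesssim e_n\Delta$. If moreover $H_0>1/2$, then $\Delta\lesssim e_n$.
\end{pro}

\begin{thm}\label{thm:M}
Under Assumptions~\ref{as:A} and~\ref{as:M} with $H_0=1/2$, the optimal exponent over $\Theta_M$ is $3/7$ for $H$ and $5/14$ for $\sigma$. The exponent for $\sigma$ is still $5/14$ when $H=1/2$ is known. If $H_0>1/2$, both exponents are $1/2$. The estimator of Section~\ref{sec:est} attains these exponents.
\end{thm}

Both results are proved in Appendix~\ref{app:M}. When $H_0=1/2$, knowing that trades are Markovian therefore improves the exponent for $H$, but not the exponent for $\sigma$.

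\section{Conclusion}\label{sec:concl}

For $H$ in a compact interval of $[1/2,3/4)$ and a bounded spread, we have found the optimal exponents with which the dynamic of the mid price can be separated from an independent bid-ask bounce. The Brownian case is the hardest, and near it the parametric rate is lost even for Markovian trades. We have not determined the logarithmic factors, nor the rates for $H<1/2$ or $H\ge3/4$. Our estimator is a theoretical one: it depends on $H_0$, and we have not studied it numerically.

\begin{thebibliography}{99}
\bibitem{BNR} A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2, 2019.
\bibitem{BGR} X. Brouty, M. Garcin, and H. Roccaro. Estimation of bid-ask spreads in the presence of serial dependence. arXiv:2407.17401, 2024.
\bibitem{CLY} X. Chen, O. Linton, and Y. Yi. Semiparametric identification of the bid-ask spread in extended Roll models. \emph{Journal of Econometrics}, 200, 2017.
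\bibitem{CDM} C. Chong, T. Delerue, and F. Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464, 2022.
\bibitem{DX} R. Da and D. Xiu. When moving-average models meet high-frequency data: uniform inference on volatility. \emph{Econometrica}, 89, 2021.
\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693, 2018.
\bibitem{GH} A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Annals of Statistics}, 35, 2007.
\bibitem{Heinrich} L. Heinrich. A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 60, 1982.
\bibitem{JR} J. Jacod and M. Rei\ss. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. \emph{Annals of Statistics}, 42, 2014.
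\bibitem{LLV} Z. M. Li, R. J. A. Laeven, and M. H. Vellekoop. Dependent microstructure noise and integrated volatility estimation from high-frequency data. arXiv:1704.08964, 2017.
\bibitem{LF} F. Lillo and J. D. Farmer. The long memory of the efficient market. \emph{Studies in Nonlinear Dynamics and Econometrics}, 8, 2004.
\bibitem{Lindsay} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 17, 1989.
\bibitem{Roll} R. Roll. A simple implicit measure of the effective bid-ask spread in an efficient market. \emph{Journal of Finance}, 39, 1984.
\bibitem{Szy} G. Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035, 2022.
\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\end{thebibliography}

\appendix

\section{Useful lemmas}

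Tensors and matrices carry the Euclidean norm $\|\cdot\|$. The spectral density of a covariance $c$ is $\hat c(\lambda)=\sum_jc(j)e^{ij\lambda}$. A sequence $(X_k)$ is $1$-dependent if $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+2}$ are independent for every $j$.

The first lemma reduces the comparison of two long noisy series to moments on short windows.

\begin{lem}\label{lem:loc}
Let $(X_k)_{k\le N}$ and $(X'_k)_{k\le N}$, with $N\le n$, be $1$-dependent sequences in $\mathbb R^m$. Suppose that, for some $\beta>0$ and all $r\ge1$, $\E|X_k|^r+\E|X_k'|^r\le C_rn^{-\beta r}$. Let $P$ and $P'$ be their laws after adding independent standard Gaussian noise to every coordinate. With $K=\lceil4/\beta\rceil$ and uniformly in $m$,
$$\TV(P,P')^2\lesssim N\max_J\sum_{p=1}^K\big\|\E X_J^{\otimes p}-\E X_J'^{\otimes p}\big\|^2+\frac1n,$$
where $J$ runs over the sets of at most $K$ consecutive indices.
\end{lem}

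\begin{proof}
Let $\zeta=n^{-\beta/4}$. Replace each $X_k$ and $X'_k$ by zero when its norm exceeds $\zeta^2$. This preserves $1$-dependence, and changes the laws and the first $K$ moment tensors negligibly.

Let $\phi$ be the standard Gaussian measure and $q(x,y)=e^{\langle x,y\rangle-|x|^2/2}-1$. Let $\tilde q(x,\cdot)$ be $q\mathbf 1_{|q|\le\zeta/2}$ minus its $\phi$-mean, so that $|\tilde q|\le\zeta$. By the Gaussian tail bound, $\|q(x,\cdot)-\tilde q(x,\cdot)\|_{L^2(\phi)}$ is negligible, uniformly for $|x|\le\zeta^2$. At a negligible cost in total variation, we may therefore assume that the first $k$ observations have, under $P$, the density
$$F_k=\E\prod_{i\le k}\big(1+\tilde q(X_i,y_i)\big)$$
with respect to $\phi^{\otimes k}$, and likewise under $P'$. Put $F_0=F_{-1}=1$. For $k\ge1$, the conditional density $R_k=F_k/F_{k-1}$ is a weighted mean of $1+\tilde q(X_k,y_k)$, so it lies in $[1/2,2]$. Also $R_0=1$.

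For $j\le k$, put $r=k-j+1$ and $I_{jk}=\E\prod_{i=j}^k\tilde q(X_i,y_i)$, so that $|I_{jk}|\le\zeta^r$. Expand $F_k$ according to the maximal run of factors $\tilde q$ ending at $k$. By $1$-dependence, $F_k=F_{k-1}+\sum_{j=1}^kI_{jk}F_{j-2}$, that is,
$$R_k=1+\sum_{j=1}^k\frac{I_{jk}}{R_{j-1}\cdots R_{k-1}}.$$
Hence
$$|R_k-R'_k|\le\sum_{j=1}^k2^r|I_{jk}-I'_{jk}|+\sum_{j=1}^k2(2\zeta)^r\sum_{i=j-1}^{k-1}|R_i-R'_i|.$$
Let $\mathcal D=\max_k\|R_k-R'_k\|_{L^2(P)}$. The last term has norm at most $\mathcal D/2$. In the first sum, the terms with $r>K$ contribute $O(1/n)$. The density of $r$ observations is at most $2^r$. Therefore
$$\mathcal D\lesssim\max_{k-j<K}\|I_{jk}-I'_{jk}\|_{L^2(\phi^{\otimes r})}+1/n.$$

Let $J=\{j,\dots,k\}$ with $r\le K$. Up to a negligible error, $I_{jk}$ equals $\E\prod_{i\in J}q(X_i,y_i)$. This is the orthogonal projection of $\E e^{\langle X_J,y\rangle-|X_J|^2/2}$ onto the functions centred in each $y_i$. The exponentials attached to $x$ and $x'$ have inner product $e^{\langle x,x'\rangle}$. So, up to a negligible error,
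$$\|I_{jk}-I'_{jk}\|_{L^2(\phi^{\otimes r})}^2\le\sum_{p\ge1}\frac1{p!}\big\|\E X_J^{\otimes p}-\E X_J'^{\otimes p}\big\|^2.$$
The terms $p>K$ sum to $O(n^{-2})$, because $|X_J|$ and $|X_J'|$ are at most $\sqrt K\zeta^2$. Finally, the chain rule and the $\chi^2$ bound on each conditional divergence give $\mathrm{KL}(P,P')\le4N\mathcal D^2$. Pinsker's inequality ends the proof.
\end{proof}

The second lemma compares Gaussian series with long memory.

\begin{lem}\label{lem:gauss}
Let $g(\lambda)=|\lambda|^{1-2H_0}$. Let $f_1\gtrsim g$ and $f_2>0$ be spectral densities such that
$$|f_1-f_2|(\lambda)\le\frac{\eta\,g(\lambda)}{\sqrt{n|\lambda|}}\quad\text{for }\frac1n\le|\lambda|\le\pi,\qquad\int_{|\lambda|<1/n}|f_1-f_2|\le\eta\,n^{2H_0-2}.$$
Then the centred stationary Gaussian vectors of length $n$ with these spectral densities are at total variation distance $O(\eta\log n)$.
\end{lem}

\begin{proof}
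Let $\Gamma(u)$ be the $n\times n$ Toeplitz matrix with symbol $u$, and let $Q(u)=\Gamma(g)^{-1/2}\Gamma(u)\Gamma(g)^{-1/2}$. For positive definite covariance matrices,
$$\TV\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le\tfrac32\big\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_1^{-1/2}\big\|$$
by~\cite[Theorem 1.1]{DMR}. As $f_1\gtrsim g$, it suffices to bound $\|Q(f_1-f_2)\|$.

The operator norm of $Q(u)$ is at most $\sup|u|/g$. Its nuclear norm is at most $\tr Q(|u|)$. The Cauchy--Schwarz inequality in the Fourier domain gives $\langle x,y\rangle^2\le\langle x,\Gamma(g)x\rangle\langle y,\Gamma(1/g)y\rangle$, so $\Gamma(g)^{-1}\le\Gamma(1/g)$. Consequently,
$$\tr Q(|u|)\le\tr\big(\Gamma(1/g)\Gamma(|u|)\big)\lesssim n\int|u(\lambda)|\,(|\lambda|+1/n)^{2H_0-1}d\lambda.$$
The last step bounds the Fej\'er mean of $|\lambda|^{2H_0-1}$, using $0\le2H_0-1<1$.

Split $f_1-f_2$ over the band $|\lambda|<1/n$ and $O(\log n)$ dyadic bands $x\le|\lambda|<2x$. On the first band, the nuclear norm is $O(\eta)$. On a dyadic band, the operator norm is $O(\eta(nx)^{-1/2})$ and the nuclear norm is $O(\eta(nx)^{1/2})$. Each band thus contributes $O(\eta)$ to the Euclidean norm.
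\end{proof}

The last lemma describes the reversal process. Call $(a,\nu)$ \emph{admissible} if $a\ge1/L$ and
$$\mu=\Ot\Big(\frac1L\Big),\qquad\nu(j)=\Ot\Big(\frac1{Lj}\Big),\qquad|\nu(j+1)-\nu(j)|=\Ot\Big(\frac1{Lj^2}\Big)\ \text{ for }j<L.$$

\begin{lem}\label{lem:rev}
Let $(a,\nu)$ be admissible, $d_t=\frac S2(\varepsilon_t-\varepsilon_{t-1})$, and $c(j)=\E[d_0d_j]$.
\begin{itemize}
\item[(i)] Write $c=c_0+c_1$, where $c_0(0)=S^2\mu$ and $c_0(j)=-S^2\nu(|j|)$ for $j\neq0$. Then
$$|c_1(j)|=\Ot(S^2L^{-2})\,e^{-2|j|/L},\qquad|\hat c_1(\lambda)|=\Ot(S^2/L)\min\big(1,(L|\lambda|)^{-1}\big).$$
\item[(ii)] Let $J$ be an interval of $\Ot(L)$ dates and let $p\ge2$ be a fixed even integer. Define a tensor $\Omega_p$ on $J^p$ as follows. It equals $\mu$ on constant tuples. It equals $(-1)^i\nu(|t-u|)$ on tuples with exactly two values $t,u$, where $u$ occurs $i$ times. It is zero elsewhere. Then
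$$\|\Omega_p\|^2=\Ot(1/L),\qquad\big\|\E d_J^{\otimes p}-S^p\Omega_p\big\|^2=\Ot(S^{2p}L^{-2}).$$
\end{itemize}
\end{lem}

\begin{proof}
(i) The number of single or double flips putting exactly one flip in $\{1,\dots,j\}$ is Poisson, with mean $\Lambda(j)=aj+2\sum_i\nu(i)\min(i,j)$. Hence $\E[\varepsilon_0\varepsilon_j]=e^{-2\Lambda(j)}$, and $j/L\le\Lambda(j)\le\mu j$. The slopes $x_j=\Lambda(j+1)-\Lambda(j)$ lie in $[0,\mu]$ and satisfy $x_{j-1}-x_j=2\nu(j)\ge0$. With $\omega(x)=e^{-2x}-1+2x$, we get $c_1(0)=O(S^2\mu^2)$ and, for $j\ge1$,
$$c_1(j)=S^2\nu(j)\big(1-e^{-2\Lambda(j)}\big)-\frac{S^2}4e^{-2\Lambda(j)}\big(\omega(x_j)+\omega(-x_{j-1})\big).$$
This gives the bound on $c_1(j)$. The first term has total variation $\Ot(S^2L^{-2})$ by admissibility. So does the second, because it is monotone. Direct summation and summation by parts give the two bounds on $\hat c_1$.

(ii) We have $\|\Omega_p\|^2\lesssim|J|(\mu^2+\sum_j\nu(j)^2)=\Ot(1/L)$. Since $d_t\in\{0,\pm S\}$, the entries of $S^{-p}\E d_J^{\otimes p}$ with at most two distinct dates are of three types:
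\begin{gather*}
\proba(d_t\ne0)=\mu+O(\mu^2),\qquad\proba(d_td_u\ne0)=\nu(|t-u|)+O(\mu^2),\\
S^{-2}c(t-u)=-\nu(|t-u|)+\Ot(L^{-2}).
\end{gather*}
There are $\Ot(L^2)$ such entries, so their squared errors sum to $\Ot(L^{-2})$.

An entry whose set of dates $E$ has at least three elements is bounded by the probability that every date of $E$ carries a flip. On that event, choose a maximal family of disjoint pairs in $E$ joined by double flips. By maximality, the remaining dates are hit by distinct single or double flips. Poisson factorial moments thus bound the probability by
$$\sum\mu^{\#\text{singletons}}\prod_{\text{pairs }\{t,u\}}\nu(|t-u|),$$
where the sum is over partitions of $E$ into singletons and pairs. After squaring and summing over the dates, each part contributes a factor $\Ot(1/L)$. There are at least two parts.
\end{proof}

\section{Proofs for the estimator and the pairs of markets}

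\subsection{Proof of Proposition~\ref{pro:conc}}\label{app:conc}

\begin{proof}
Condition on $\varepsilon$. Let $\pi^\circ$ be the law of a uniform shift of the periodic extension of $(\varepsilon_0,\dots,\varepsilon_n)$, and let $\theta^\circ=(\sigma,H,S,\pi^\circ)$. For $T\in\mathcal T$ of lag $\ell$, only $O(\ell)$ windows wrap around, so $\E[\widehat T\mid\varepsilon]=T(\theta^\circ)+O(\ell/n)$.

The statistic $\widehat T$ averages $(G_t+x_t)^k$ with $k$ even, where $G_t$ and $x_t$ are first or second differences at lag $\ell$ of $\sigma B^H$ and of $S\varepsilon/2$. The covariance of $G$ at distance $j$ is $O(\ell^{2H}(1+|j|/\ell)^{2H-2})$. For second differences, the exponent $2H-2$ improves to $2H-4$.

Expand $(G_t+x_t)^k$ in Hermite polynomials of $G_t$, recalling that either $\ell$ is bounded or $k=2$. Since $H_1<3/4$, the terms of degree at least two contribute a variance $O(\ell^{4H+1}/n)$. For second differences, the term of degree one has variance $O(1/n)$, because the covariances are summable.

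For first differences, the coefficient of $G_t$ is an odd polynomial in $x_t$. As $x_t^3=S^2x_t$, it equals a bounded constant times $x_t$. Summation by parts turns $\sum_tx_tG_t$ into $\frac S2\sum_t\varepsilon_t(G_{t-\ell}-G_t)$ plus $2\ell$ boundary terms. Its variance is therefore $O(n\ell^{2H+1})$.

Since $T(\theta^\circ)\gtrsim\ell^{2H}$, we obtain $\E|\widehat T/T(\theta^\circ)-1|^2\lesssim\ell/n$. Chebyshev's inequality and a union bound over the finite set $\mathcal T$ give the first claim.

Under Assumption~\ref{as:M}, the products $\varepsilon_{t-1}\varepsilon_t$ are independent. Up to an additive constant, $\E[\widehat T\mid\varepsilon]$ averages bounded functions of at most $2\ell$ consecutive products. It has mean $T(\theta)$ and variance $O(\ell/n)$, which gives the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:pairs}}\label{app:pairs}

\begin{proof}
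The powers of $\log n$ hidden in $\Ot$ below do not depend on $A$. We show that the squared distance is $\Ot(n\delta^2/L)+o(1)$, which tends to zero for large $A$.

\emph{Step 1: preliminaries.} The spectral density $f_H=\hat\gamma_H$ equals $(1-\cos\lambda)\sum_k|\lambda+2\pi k|^{-2H-1}$ times a smooth positive function of $H$. Hence, uniformly for $H\in[1/2,3/4]$ and $i=1,2$,
\begin{equation}\label{eq:fH}
f_H(\lambda)\asymp|\lambda|^{1-2H},\qquad|\partial_H^if_H(\lambda)|\lesssim|\lambda|^{1-2H}\log^i(2\pi/|\lambda|).
\end{equation}
Also $\gamma_H(1)=2^{2H-1}-1$ and, for $j\ge2$,
$$\gamma_H(j)=H(2H-1)\int_{-1}^1(1-|u|)(j+u)^{2H-2}du.$$
These quantities increase with $H$. In pairs (I) and (II), it follows that, for $j\ge1$,
\begin{equation}\label{eq:b}
0\le b(j)\lesssim\delta j^{2H'-2}\log(2j),\qquad|b(j+1)-b(j)|\lesssim\delta j^{2H'-3}\log(2j).
\end{equation}
Since $\delta/S^2=L^{-2H_0}$ and $n^{H'-H_0}\to1$, all the reversal processes in the three pairs are admissible. Moreover, $|\sigma^2-\sigma'^2|=\Ot(\delta)$ and all the parameters lie in $\Theta_A$.

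\emph{Step 2: the spectra almost agree.} Put $f=\sigma^2f_H$, $f'=\sigma'^2f_{H'}$, and
$$u=f+\hat c-f'-\hat c'=(\hat c_0-\hat c_0'-\hat b)+\hat c_1-\hat c_1'.$$
With $g$ as in Lemma~\ref{lem:gauss}, we claim that
\begin{equation}\label{eq:mis}
|u(\lambda)|=\frac{\Ot(\delta)\,g(\lambda)}{\sqrt{L|\lambda|}}\quad\text{for }|\lambda|\ge\frac1n,\qquad\int_{|\lambda|<1/n}|u|=\Ot(\delta)\,n^{2H_0-2}.
\end{equation}
The terms $\hat c_1$ and $\hat c'_1$ satisfy~\eqref{eq:mis} by Lemma~\ref{lem:rev}, because $S^2/L=\delta L^{2H_0-1}$ and $2H_0-2\le-1/2$.

In pairs (I) and (II), the construction gives $c_0-c_0'-b=-b\mathbf 1_{|j|>L}$. For $|\lambda|\ge1/L$, summation by parts and~\eqref{eq:b} bound its Fourier transform by $\Ot(\delta)L^{2H_0-2}/|\lambda|$. For $|\lambda|<1/L$, we bound it by
$$|f-f'|(\lambda)+\sum_{|j|\le L}|b(j)|=\Ot(\delta)\,g(\lambda)\,|\lambda|^{-2\delta}\log(2\pi/|\lambda|).$$
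Together these give~\eqref{eq:mis}.

In pair (III), $\hat c_0-\hat c_0'-\hat b=(1+3\delta)f_H-f_{H'}-3\delta f_{1/2}$. Here $H$ is the mean of $H'$ and $1/2$ with weights $1$ and $3\delta$. The first-order Taylor terms at $H$ therefore cancel. By~\eqref{eq:fH}, the remainder is $O(\delta h^2|\lambda|^{-2h}\log^2(2\pi/|\lambda|))$. Since $h^2\le L^{-1/2}$, we get~\eqref{eq:mis} again.

\emph{Step 3: reduction to finite range.} In law, $\varepsilon_t=\vartheta_t(-1)^{N_t}$, where $N_t$ counts the double flips at dates $i,i+j$ with $i\le t<i+j$. The independent stationary chain $\vartheta$ redraws a uniform sign at each date with probability $1-e^{-2a}$.

Let $m=\lceil L\log^2n\rceil$. Replace $\varepsilon_t$ by $0$ if there is no redraw in $\{t-m+1,\dots,t\}$. The resulting increments $\tilde d_t$ are stationary and symmetric, and depend only on the variables attached to dates in $[t-m,t]$. The probability that $\tilde d_t\ne d_t$ is at most $2e^{-2\log^2n}$. So the laws of $\tilde d$ and $d$ on $n$ dates differ negligibly. The same holds for their moment tensors of any fixed order on $\Ot(L)$ dates and, by Lemma~\ref{lem:rev}, for their spectral densities in the supremum norm. Construct $\tilde d'$ in the same way. Let $v$ and $v'$ be the spectral densities of $\tilde d$ and $\tilde d'$; both are $\Ot(S^2/L)$.

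Choose a constant $\kappa>0$ with $f,f'\ge4\kappa$. Let $G$ and $G'$ be centred Gaussian processes with spectral densities $v$ and $v'$, and let $Z$ be standard Gaussian white noise, all independent of the rest. Set
$$X=\tilde d+G',\qquad X'=\tilde d'+G.$$
Up to a negligible error, the returns under $\theta$ are distributed as $X+\sqrt\kappa Z$ plus an independent Gaussian process with spectral density $f_1=f-\kappa-v'$. Under $\theta'$, they are distributed as $X'+\sqrt\kappa Z$ plus one with spectral density $f_2=f'-\kappa-v$.

We have $f_1\ge f/2\gtrsim g$, and $f_1-f_2$ differs negligibly from $u$. By~\eqref{eq:mis}, Lemma~\ref{lem:gauss} applies with $\eta=\Ot(\delta\sqrt{n/L})$. It remains to compare $X+\sqrt\kappa Z$ with $X'+\sqrt\kappa Z$.

\emph{Step 4: higher moments.} Cut $X$ and $X'$ into $N=\lceil n/m\rceil$ blocks of length $m$. These blocks are $1$-dependent. The number of flips in a block is at most twice a Poisson variable of mean $\Ot(1)$, and the Gaussian part has mean squared norm $\Ot(S^2)$. So the $r$-th moment of the norm of a block is $\Ot(S^r)$. Since $S\le n^{-1/28}$, Lemma~\ref{lem:loc} applies with $\beta=1/30$, after division by $\sqrt\kappa$.

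Let $J$ be an interval of at most $Km$ dates. The odd moments of $X_J$ and $X_J'$ vanish, and their second moments agree by construction. Let $p\ge4$ be even. By the Gaussian product formula, $\E X_J^{\otimes p}-\E\tilde d_J^{\otimes p}$ is a finite sum of tensor products with at least two factors. Each factor is a covariance matrix of $G'$ or an even moment tensor of $\tilde d$, so it has squared norm $\Ot(S^4/L)$ by Lemma~\ref{lem:rev}. Thus
$$\big\|\E X_J^{\otimes p}-S^p\Omega_p\big\|^2=\Ot(S^8L^{-2}),$$
and likewise for $X'$. In all three pairs, $S^8L^{-2}=\delta^2S^4L^{4H_0-2}\le\delta^2$.

In pairs (I) and (III), $S'^p\Omega_p'=2^{4-p}S^p\Omega_p$. The leading tensors cancel for $p=4$. For $p\ge6$, their squared distance is $\Ot(S^{12}/L)=\Ot(\delta^2)$. In pair (II), since $H_0<3/4$,
$$S^{2p}\|\Omega_p-\Omega_p'\|^2\lesssim S^8|J|\Big((\mu-\mu')^2+\sum_j\nu'(j)^2\Big)=\Ot(S^8L^{1-4H_0})=\Ot(\delta^2).$$
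Lemma~\ref{lem:loc} therefore bounds the squared distance by $\Ot(n\delta^2/L)+O(1/n)$.
\end{proof}

\section{Proofs for the market model with arbitrary trades}\label{app:A}

\subsection{Proof of Proposition~\ref{pro:A}}

\begin{proof}
We only use that $|T(\theta')/T(\theta)-1|\lesssim e_n\sqrt\ell$, which is symmetric in $\theta$ and $\theta'$. So we may assume $S\ge S'$. Put
$$D(\ell)=U'(\ell)-U(\ell),\qquad u(\ell)=\log\frac{U'(\ell)}{U(\ell)}=u_0+u_1\log\ell,\qquad s^2=r_nL_n^{2H_0}.$$
Then $\Delta\asymp|u_0|+|u_1|\asymp|D(1)|+|D(2)|$. By~\eqref{eq:V2},
\begin{equation}\label{eq:ww}
w(\ell)-w'(\ell)=D(\ell)+O(e_n)\qquad\text{for }\ell\le\ell^\star.
\end{equation}

\emph{Step 1: long lags.} Let $\bar w$ be the largest value of $w$ and $w'$ at the lags $L_n$ and $2L_n$. At these two lags, \eqref{eq:V2} gives $|u(\ell)|\lesssim\bar wL_n^{-2H_0}+r_n\log n$. Solving for $u_0$ and $u_1$,
\begin{equation}\label{eq:long}
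\Delta\lesssim\big(\bar wL_n^{-2H_0}+r_n\log n\big)\log n.
\end{equation}
The proposition thus holds whenever $\bar w\lesssim s^2\log n$. As $\bar w\le S^2$, we may assume $S\ge2s$. Inequality~\eqref{eq:long} also shows that $\Delta=o(1)$.

\emph{Step 2: sixth moments.} Fix $\ell\in\{1,2\}$. Let $\xi$ and $\xi'$ be the increments of the two bounces at lag $\ell$, and let $Z$ be an independent standard Gaussian variable. Let $P_S(x)=x^2(x^2-S^2)^2$, and let $\operatorname{dist}(x)$ be the distance from $x$ to $\{0,\pm S\}$. Then $P_S(x)\ge S^4\operatorname{dist}(x)^2/16$.

Suppose $D=D(\ell)\ge0$ and put $\xi''=\xi'+\sqrt DZ$. The two observed increments are distributed as $\xi$ and $\xi''$, each plus an independent $\mathcal N(0,U(\ell))$ variable. So the moments of orders $2,4,6$ of $\xi$ and $\xi''$ differ by $O(e_n)$. Since $P_S(\xi)=0$,
\begin{equation}\label{eq:dist}
S^4\,\E\operatorname{dist}(\xi'')^2\lesssim e_n.
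\end{equation}
Given $\xi'$, the probability that $\operatorname{dist}(\xi'')<\sqrt D/5$ is at most $6/(5\sqrt{2\pi})<1/2$. Hence $S^4D\lesssim e_n$. Exchanging the two markets when $D<0$, we get in all cases
\begin{equation}\label{eq:lindsay}
\min(S,S')^4\,\Delta\lesssim e_n.
\end{equation}

We also claim that
\begin{equation}\label{eq:rare}
S\ge2S'\quad\Longrightarrow\quad S^4w(1)\lesssim e_n.
\end{equation}
Take $\ell=1$. If $D\ge0$, then $|\xi'|=\operatorname{dist}(\xi')\le\operatorname{dist}(\xi'')+\sqrt D|Z|$. So~\eqref{eq:dist} gives $S^4w'(1)\lesssim e_n$, and~\eqref{eq:ww} gives the claim. If $D<0$, the exchanged argument gives $\E P_{S'}(\xi+\sqrt{|D|}Z)\lesssim e_n$. Now $P_{S'}(x)\ge9S^6/16$ for $|x|\ge S$, and $|\xi+\sqrt{|D|}Z|\ge S$ with probability at least $w(1)/(2S^2)$. This proves~\eqref{eq:rare}.

\emph{Step 3: the case $H_0=1/2$.} Here $e_n/s^4\asymp r_n\log n$. If $S'\ge s$, apply~\eqref{eq:lindsay}. Otherwise $w'\le s^2$ and $S\ge2S'$. Stationarity gives $w(\ell)\le\ell w(1)$. By~\eqref{eq:rare}, $w(\ell)\lesssim L_nr_n\log n=s^2\log n$ for $\ell\le2L_n$, and~\eqref{eq:long} concludes.

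\emph{Step 4: the case $H_0>1/2$.} Here $e_n/s^2\asymp r_n\log n$, so it suffices to prove $S^2\Delta\lesssim e_n$. We may assume $\Delta>0$.

Let $M$ be a large constant, take $\ell^\star\ge4M$, and choose $\ell_0\in\{1,M\}$ maximizing $|u(\ell_0)|$. Then $|u(\ell_0)|\ge\max(|u_0|,\frac12|u_1|\log M)$. Recall that $D=U(e^u-1)$ and $\Delta=o(1)$. For $\ell\in\{\ell_0,2\ell_0\}$, we thus have $|D(\ell)|\asymp\Delta$ and
$$\frac{D(2\ell)}{D(\ell)}=2^{2H}\big(1+O(1/\log M)+o(1)\big)\ge1+2^{2H_0-1}>2,$$
once $M$ is large enough. At these two lags, $F(\ell)=\frac12D(2\ell)-D(\ell)$ therefore has the sign of $D(\ell)$, and $|F(\ell)|\asymp\Delta$.

Fix one of these lags. Let $Y_1,Y_2$ be consecutive observed increments at lag $\ell$, and let $\xi_1,\xi_2$ be their bounce components. Put $v=\E[\xi_1\xi_2]$ and $\chi=S^2-3w$. Since $\xi_1\xi_2\in\{0,-S^2\}$, we have $-w\le v\le0$. The Gaussian part has no fourth cumulant and $\xi_i^3=S^2\xi_i$, so
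$$\E Y_1^4-3(\E Y_1^2)^2=\chi w,\qquad\E[Y_1^3Y_2+Y_1Y_2^3]-6\,\E Y_1^2\,\E[Y_1Y_2]=2\chi v.$$
Both left-hand sides are polynomials in the moments of $\mathcal T$, because
$$\E[Y_1Y_2]=\tfrac12V_2(2\ell)-V_2(\ell),\qquad\E[Y_1^3Y_2+Y_1Y_2^3]=\tfrac18\big(V_4(2\ell)-W(\ell)\big).$$
Hence, up to errors $O(e_n)$,
$$\chi w=\chi'w',\qquad\chi v=\chi'v',\qquad w-w'=D,\qquad v-v'=F.$$

Write $v'=-zw'$ with $z\in[0,1]$. Then $\chi(v+zw)=O(e_n)$, and so $\chi(F+zD)=O(e_n)$. Since $F$ and $D$ have the same sign, $|\chi|\Delta\lesssim e_n$. By symmetry, $|\chi'|\Delta\lesssim e_n$. It follows that
$$(\chi-\chi')w=\chi'(w'-w)+O(e_n)=O(e_n).$$

If $|\chi|\ge S^2/2$ at one of the two lags, we are done. Otherwise $w\ge S^2/6$ at both, so $|\chi-\chi'|\lesssim e_n/S^2$ at both. But
$$\chi(\ell)-\chi'(\ell)=S^2-S'^2-3D(\ell)+O(e_n).$$
Subtracting the relations at the two lags gives $\Delta\asymp|D(2\ell_0)-D(\ell_0)|\lesssim e_n/S^2$.
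\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

\begin{proof}
By Proposition~\ref{pro:conc}, with probability tending to one uniformly, the selected parameter is close to a parameter with the true $(\sigma,H)$. Proposition~\ref{pro:A} gives the upper bound.

For the lower bound, we use Le Cam's two-point inequality. For any estimator,
$$\proba_\theta\big(|\widehat\psi-\psi|\ge\tfrac12|\psi-\psi'|\big)+\proba_{\theta'}\big(|\widehat\psi-\psi'|\ge\tfrac12|\psi-\psi'|\big)\ge1-\TV(\proba_\theta,\proba_{\theta'}).$$
In pairs (I) and (II), $|H-H'|=\delta$ and $|\sigma-\sigma'|\gtrsim\delta$. Proposition~\ref{pro:pairs} concludes.
\end{proof}

\section{Proofs for the market model with Markovian trades}\label{app:M}

\subsection{Proof of Proposition~\ref{pro:M}}

\begin{proof}
Put $k=2H-1$, $x=\sigma'^2-\sigma^2$, and $y=2(H'-H)$. Let $\varphi_k(\ell)=(\ell^{1+k}-\ell)/k$, extended analytically by $\varphi_0(\ell)=\ell\log\ell$, and let $\dot\varphi_k=\partial_k\varphi_k$. Then $U(\ell)=\sigma^2(\ell+k\varphi_k(\ell))$. Proposition~\ref{pro:A} gives $\Delta^2\lesssim e_n$. So Taylor's formula and~\eqref{eq:ww} give, for $\ell\le\ell^\star$,
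\begin{equation}\label{eq:taylor}
w(\ell)-w'(\ell)=x\ell+(kx+\sigma^2y)\varphi_k(\ell)+\sigma^2ky\,\dot\varphi_k(\ell)+O(e_n).
\end{equation}
Under Assumption~\ref{as:M}, $w(\ell)=\frac{S^2}2(1-\rho^\ell)$. Let $\tau$ be the shift $\ell\mapsto\ell+1$. The operator
$$\mathcal A=(\tau-1)^2(\tau-\rho)(\tau-\rho')$$
annihilates $w$, $w'$, and the sequence $\ell$.

Every sequence annihilated by $\mathcal A$ is a polynomial plus a bounded sequence. A nontrivial combination of $\varphi_k$ and $\dot\varphi_k$, with $k\in[0,1/2]$, grows faster than $\ell$ and more slowly than $\ell^2$. It is therefore not annihilated. By compactness in $(k,\rho,\rho')$ and in the normalized coefficients, there is a finite $\ell^\star$ such that, uniformly,
$$\max_{\ell\le\ell^\star-4}\big|\mathcal A(z_1\varphi_k+z_2\dot\varphi_k)(\ell)\big|\gtrsim|z_1|+|z_2|.$$
Applying $\mathcal A$ to~\eqref{eq:taylor} gives
$$|kx+\sigma^2y|\lesssim e_n,\qquad|ky|\lesssim e_n.$$
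Hence $\sigma^2y^2\le|y|\,|kx+\sigma^2y|+|x|\,|ky|\lesssim e_n\Delta$. If $H_0>1/2$, then $k$ is bounded away from zero, so $|x|+|y|\lesssim e_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:M}}

\begin{proof}
Let $H_0=1/2$. By Propositions~\ref{pro:conc}, \ref{pro:A}, and~\ref{pro:M}, with probability tending to one uniformly,
$$|\widehat\sigma-\sigma|\lesssim n^{-5/14}(\log n)^2,\qquad|\widehat H-H|\lesssim\sqrt{e_nr_n}\,\log n\asymp n^{-3/7}(\log n)^{3/2}.$$
Pair (III) lies in $\Theta_M$. With $h=0$, it has $H=H'=1/2$ and $|\sigma-\sigma'|\asymp\delta$. With $h=L^{-1/4}$, it has $|H-H'|\asymp\delta h=L^{-3/2}$, which is $n^{-3/7}$ up to logarithms. Proposition~\ref{pro:pairs} and the two-point inequality give the lower bounds.

Let $H_0>1/2$. The upper bound $O(e_n)$ follows from Propositions~\ref{pro:conc} and~\ref{pro:M}. For the lower bound, take $S=0$ and compare $(\sigma,H)=(1,H_0)$ with $(1+x,H_0+x)$, where $x=n^{-1/2}(\log n)^{-A}$. By~\eqref{eq:fH}, Lemma~\ref{lem:gauss} applies with $\eta=\Ot(x\sqrt n)$, so the total variation distance tends to zero for large $A$.
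\end{proof}

\end{document}
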